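# In the Worst Case, Sparse Codes Need as Many Nonzeros as Random Projections Need Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearly duplicate search assumes that a query differs from its neighbors in at most $S$ coordinates, and sparse coding is used to bring general data into this form. We ask how small $S$ can be when the code may be nonlinear, data dependent and arbitrarily long. Fix $\kappa\in(0,1)$. For $\epsilon$ small and $\epsilon^2N$ large in terms of $\kappa$, we construct $N$ Euclidean points on which $S=\Omega_\kappa(\epsilon^{-2}\log(\epsilon^2N))$ for every code that keeps distances at most $1$ within $1$ and keeps distances at least $1+\epsilon$ at or above $1+\kappa\epsilon$. The bound persists when sparsity is relaxed to membership in an $\ell_p$ ball, $p\le1$. It extends the lower bounds of Larsen and Nelson and of Alon and Klartag from the dimension to the number of nonzeros. A topological argument covers large gaps. As a consequence, for every distortion $1+\epsilon$ with $\epsilon\ge N^{-0.49}$, the worst-case optimal sparsity and dimension of a Euclidean embedding agree up to a constant factor.

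## Introduction

High dimensional data are usually simplified before they are searched. One way is random projection, which preserves the distances among $N$ points up to a factor $1+\epsilon$, $\epsilon\le 1$, in $O(\epsilon^{-2}\log N)$ dimensions (Johnson and Lindenstrauss 1984). Another is sparse coding, which allows many coordinates but lets each point use only a few of them (Liu, He, and Chang 2010).

Random Projection with Filtering (RPF), due to Lin et al. (2012), combines the two. Its first stage codes each point by weights on $t$ out of $m$ landmarks, so that near neighbors become *nearly duplicates*: their codes are close and differ in at most $S$ coordinates. Its second stage uses compressed sensing to search with about $S\log m$ projections. This count does not mention $N$, so a better first stage would translate directly into a shorter index.

There is reason to hope for a large improvement. The vertices of a simplex need $\Omega(\log N)$ dimensions at constant distortion, but only one nonzero each. Even the sets with which Larsen and Nelson (2017) proved that $\epsilon^{-2}\log N$ dimensions are necessary have only $O(\epsilon^{-2})$ nonzeros per point.

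We show that in the worst case sparse coding gains at most a constant factor over random projection.

- **Small gaps (Theorem 5).** Suppose near and far pairs are separated by a factor $1+\epsilon$, and the code retains a fixed fraction of this gap. For small $\epsilon$ and large $\epsilon^2N$, some inputs force $S=\Omega(\epsilon^{-2}\log(\epsilon^2N))$. This holds even if the differences only have to lie in an $\ell_1$ ball of radius $\sqrt S$.
- **Large gaps (Theorem 7).** If the separation is a factor $c$ and the code retains any fixed factor above $1$, some inputs force $S\ge\Omega(\log N/\log 2c)-O(1)$.
- **Embeddings (Corollary 9).** At distortion $1+\epsilon$, for any $\epsilon\ge N^{-0.49}$, the worst-case optimal dimension, number of nonzeros, and squared $\ell_1/\ell_2$ ratio of differences are all $\Theta(1+\log N/\log(1+\epsilon^2))$.

We first review related work, then prove the two lower bounds, and finally compare them with random projection.

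## Related Work

Lower bounds for Euclidean embeddings have concerned the dimension. Alon (2003) proved $\Omega(\epsilon^{-2}\log N/\log(1/\epsilon))$ for $\epsilon\ge N^{-1/2}$. Larsen and Nelson (2017) proved $\Omega(\epsilon^{-2}\log(\epsilon^2N))$ for $\epsilon$ slightly above $N^{-1/2}$ and larger, and Alon and Klartag (2017) reached $\epsilon$ of order $N^{-1/2}$. Bangachev et al. (2026) bound the dimension of retrieval embeddings that keep a margin. None of these results restricts a sparse code of unbounded length. The counting argument of Larsen and Nelson and of Alon and Klartag loses the logarithmic factor for such codes, because the position of a single nonzero can carry $\log N$ bits. We know of no earlier sparsity bound of order $\epsilon^{-2}\log N$.

Sparsity has been studied in other roles. Kane and Nelson (2014) and Nelson and Nguyen (2013) consider sparse projection *matrices*. Silwal, Woodruff, and Zhang (2025) consider sparse *inputs*. Mulayoff and Michaeli (2018) bound the size of a dictionary that sparsely *reconstructs* every signal. In our problem the *outputs* are sparse, and the map is otherwise arbitrary.

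Several of our ingredients are borrowed. The final counting step follows Larsen and Nelson, with randomized rounding as used by Alon and Klartag and the hashing of Charikar, Chen, and Farach-Colton (2002). Splitting an instance into $\epsilon^{-2}$ blocks of logarithmic information content resembles the sketching lower bound of Jayram and Woodruff (2011). The eigenvalue split in Lemma 2 comes from the theory of local Rademacher averages (Mendelson 2002). The Borsuk–Ulam theorem was used for dimension lower bounds by Bădoiu et al. (2005) and by Hatami, Hosseini, and Meng (2023).

## Lower Bounds

We first define the codes under study. We then treat small gaps by a probabilistic construction, and large gaps by a topological one.

### Sparse Representations

Let $X$ be a finite Euclidean set containing the data points and the queries. We scale the search radius to $1$ both before and after coding. A map $F:X\to\mathbb R^m$ is a **$(c,c',S)$-representation** if, for all $x,y\in X$,

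1. $|x-y|_2\le1$ implies $|F(x)-F(y)|_2\le1$ and $|F(x)-F(y)|_0\le S$;
2. $|x-y|_2\ge c$ implies $|F(x)-F(y)|_2\ge c'$.

The first condition says that near pairs become $(1,S)$-nearly duplicates in the sense of Lin et al. The second says that far pairs can still be filtered out. The length $m$ is unrestricted. A code with $t$ nonzeros per point meets the sparsity requirement with $S=2t$.

A **weak** representation replaces $|F(x)-F(y)|_0\le S$ by $|F(x)-F(y)|_1\le\sqrt S$. Every representation is a weak one. The weak form also covers $\ell_p$ balls with $0<p\le1$, since by Hölder's inequality $|z|_2\le1$ and $|z|_p\le S^{1/p-1/2}$ imply $|z|_1\le\sqrt S$.

We say that $F$ has **distortion** $1+\epsilon$ if
$$|x-y|_2/(1+\epsilon)\le|F(x)-F(y)|_2\le|x-y|_2\qquad(x,y\in X).$$
Our benchmark is
$$\Lambda(N,\epsilon)=1+\frac{\ln N}{\ln(1+\epsilon^2)}.$$

**Theorem 1.** *(Johnson and Lindenstrauss 1984) For every $\epsilon>0$, any $N$ Euclidean points embed with distortion $1+\epsilon$ in dimension $O(\Lambda(N,\epsilon))$.*

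The usual Gaussian proof gives this form for all $\epsilon$. A $\chi^2_d$ variable lies beyond $\beta d$ with probability at most $(\beta e^{1-\beta})^{d/2}$. For $\beta=(1+\epsilon)^{\pm1}$ this is $\exp(-\Omega(d\ln(1+\epsilon^2)))$, and a union bound over pairs applies.

### Lower Bound for Small Gaps

**The point set.** Fix $\kappa\in(0,1)$ and let $\rho=10^{-5}\kappa$. For $0<\epsilon\le\rho/12$, put
$$k=\Big\lfloor\Big(\frac{\rho}{12\epsilon}\Big)^2\Big\rfloor,\qquad \gamma=\frac{\kappa\rho}{40\sqrt k},\qquad \ell=\lceil\rho^{-4}\rceil.$$
Then $\rho/(17\sqrt k)\le\epsilon\le\rho/(12\sqrt k)$, and in particular $\kappa\epsilon\ge2\gamma$.

Let $\Gamma=\{-1,1\}^b$, where $b$ will be of order $\ln(\epsilon^2N)$. For $x,z\in\Gamma$ write $\operatorname{cor}(x,z)=\langle x,z\rangle/b$. View $\mathbb R^{kb}$ as $k$ blocks of length $b$. Our set consists of

- the origin;
- for each $a\in[k]$ and $x\in\Gamma$, a data point $p_{a,x}$ equal to $x/\sqrt b$ on block $a$ and zero elsewhere;
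- queries $q_y=y/\sqrt{kb}$, for $y$ in a list $y^1,\dots,y^n\in\Gamma^k$ to be chosen later.

We have $|p_{a,x}-q_y|_2^2=2-2\operatorname{cor}(x,y_a)/\sqrt k$. Let $r^2=2-\rho/\sqrt k$. If $\operatorname{cor}(x,y_a)\ge\rho/2$, the squared distance is at most $r^2$. If $\operatorname{cor}(x,y_a)\le\rho/4$, it is at least
$$r^2+\frac{\rho}{2\sqrt k}\ge r^2(1+3\epsilon)\ge r^2(1+\epsilon)^2.$$
All points are within distance $1\le r$ of the origin. We denote by $X(y^1,\dots,y^n)$ this set scaled by $1/r$.

The proof has two parts. We show that no fixed coding of the data points lets a typical query be coded sparsely. We then show that a short random list of queries defeats all codings at once.

**Two standard tools.** Both can be found in Ledoux and Talagrand (1991). First, let $V_1,\dots,V_k$ be independent random vectors, let $\eta_1,\dots,\eta_k$ be uniform signs independent of each other and of the $V_a$, and let $\mathcal V$ be a bounded set. Symmetrization and contraction give
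$$\mathbb E\sup_{v\in\mathcal V}\sum_a|\langle v,V_a\rangle|\le\sup_{v\in\mathcal V}\sum_a\mathbb E|\langle v,V_a\rangle|+2\,\mathbb E\sup_{v\in\mathcal V}\Big\langle v,\sum_a\eta_aV_a\Big\rangle.\tag{1}$$

Second, Sudakov's inequality gives an absolute constant $C_1$ with the following property. For any positive semidefinite $\Sigma$ of trace at most $9$ and any $\tau>0$, the ball $\{|w|_2\le2\}$ can be partitioned into at most $\exp(C_1/\tau^2)$ cells, within each of which $|\Sigma^{1/2}(w-w')|_2\le\tau$. Indeed, the image of this ball under $\Sigma^{1/2}$ has Gaussian width at most $6$.

We assume that $b$ is large enough, in terms of $\kappa$ only, that
$$b\ge1024\,C_1\rho^{-6}\qquad\text{and}\qquad e^{\rho^2b/1024}\ge512\,\ell.\tag{2}$$
Define
$$\tau^{-2}=\frac{\rho^2kb}{1024\,C_1},\qquad h=\frac{\rho^4}{\tau^2},\qquad S_0=\rho^8h=\frac{\rho^{14}kb}{1024\,C_1}.\tag{3}$$
Thus $\tau\sqrt k\le\rho^2$ and $\tau\sqrt h=(S_0/h)^{1/4}=\rho^2$. We will rule out sparsity $S_0$.

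**A fixed coding of the data.** A *table* assigns to each $(a,x)\in[k]\times\Gamma$ a real number $\beta_{a,x}$ and a vector $u_{a,x}$ with $|u_{a,x}|_2\le3$. The vectors have a common, arbitrary, finite dimension. A vector $w$ of that dimension is *admissible* if $|w|_2\le2$ and $|w|_1\le\sqrt{S_0}$.

We say that $w$ *recognizes* $z\in\Gamma$ in block $a$ if
$$\big(\langle w,u_{a,x}\rangle-\beta_{a,x}\big)-\big(\langle w,u_{a,x'}\rangle-\beta_{a,x'}\big)\ge\gamma\tag{4}$$
whenever $\operatorname{cor}(x,z)\ge\rho/2$ and $\operatorname{cor}(x',z)\le\rho/4$. For $y\in\Gamma^k$, let
$$g(y)=\max_{w\text{ admissible}}\#\{a: w\text{ recognizes }y_a\text{ in block }a\}.$$

Fix a table. Draw $y$ uniformly from $\Gamma^k$. For each $a$, draw $\ell$ noisy copies $x_{a,1},\dots,x_{a,\ell}$ of $y_a$ by flipping each bit independently with probability $(1-\rho)/2$. Each copy is uniform on $\Gamma$. Denote the whole sample by $\omega$, and define
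$$V_a=\frac1\ell\sum_{j=1}^{\ell}u_{a,x_{a,j}}-\mathbb E_{x\in\Gamma}\,u_{a,x},\qquad \Sigma=\frac1k\sum_a\mathbb E\,V_aV_a^\top.$$
The $V_a$ are independent and centered, and $\operatorname{tr}\Sigma\le9$. Let
$$\mathcal V=\{v:\ |v|_2\le4,\ \ |v|_1\le2\sqrt{S_0},\ \ |\Sigma^{1/2}v|_2\le\tau\}.$$
The purpose of the noise is to make $V_a$ nearly linear in $y_a$, whatever the table is. This leads to the following estimate.

**Lemma 2.** *For every table,* $\ \mathbb E\sup_{v\in\mathcal V}\sum_a|\langle v,V_a\rangle|\le61\rho^2\sqrt k$.

*Proof.* Expand $u_{a,x}=\sum_{I\subseteq[b]}\hat u_{a,I}\prod_{i\in I}x_i$, so that $\sum_I|\hat u_{a,I}|_2^2\le9$. Averaging over the noise multiplies the coefficient of $I$ by $\rho^{|I|}$ (O'Donnell 2014). Write
$$V_a=A_ay_a+\xi_a,$$
where $A_a$ has columns $\rho\,\hat u_{a,\{i\}}$.

The remainder $\xi_a$ is the sum of two orthogonal terms: the sampling error $V_a-\mathbb E[V_a\mid y_a]$, and the part of $\mathbb E[V_a\mid y_a]$ of degree at least two. Hence
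$$\mathbb E|\xi_a|_2^2\le9/\ell+9\rho^4\le18\rho^4.$$
Both terms are uncorrelated with $y_a$, so $\sum_aA_aA_a^\top\preceq k\Sigma$.

We apply (1). By Cauchy–Schwarz, its first term is at most $k\tau\le\rho^2\sqrt k$.

For the second term, let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue greater than $9/h$. Its rank is at most $h$. Split $\sum_a\eta_aV_a=W_1+W_2+W_3$, where
$$W_1=\Pi\sum_a\eta_aV_a,\qquad W_2=(I-\Pi)\sum_aA_a\eta_ay_a,\qquad W_3=(I-\Pi)\sum_a\eta_a\xi_a.$$
Each piece is controlled mainly by one of the three constraints defining $\mathcal V$.

For $W_1$, invert $\Sigma$ on the range of $\Pi$. Then $\mathbb E|\Sigma^{-1/2}W_1|_2^2\le kh$, so
$$\mathbb E\sup_{v\in\mathcal V}\langle v,W_1\rangle\le\tau\sqrt{kh}=\rho^2\sqrt k.$$

Each coordinate of $W_2$ is a linear combination of independent uniform signs. The variances $s_i$ of these coordinates satisfy $s_i\le9k/h$ and $\sum_is_i\le9k$. Therefore $\mathbb E|W_2|_4^4\le3\sum_is_i^2\le243k^2/h$. On $\mathcal V$ we have $|v|_{4/3}\le|v|_1^{1/2}|v|_2^{1/2}\le\sqrt8\,S_0^{1/4}$. Hölder's inequality gives
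$$\mathbb E\sup_{v\in\mathcal V}\langle v,W_2\rangle\le12\,(S_0/h)^{1/4}\sqrt k=12\rho^2\sqrt k.$$

Finally,
$$\mathbb E\sup_{v\in\mathcal V}\langle v,W_3\rangle\le4\sqrt{18\rho^4k}\le17\rho^2\sqrt k.$$

The total in (1) is at most $(1+2(1+12+17))\rho^2\sqrt k$. □

**Lemma 3.** *For every table and uniform $y\in\Gamma^k$, we have $\mathbb E\,g(y)\le7k/8$.*

*Proof.* It suffices to show that $\Pr(g(y)\ge3k/4)\le1/2$. Suppose otherwise.

Call block $a$ of a sample *faithful* if $\operatorname{cor}(x_{a,j},y_a)\ge\rho/2$ for all $j$. By Hoeffding's inequality and (2), a block is unfaithful with probability at most $\ell e^{-\rho^2b/8}\le1/128$. By Markov's inequality, with probability at least $7/8$ at most $k/16$ blocks are unfaithful.

Since $\gamma k/4=625\rho^2\sqrt k$, Lemma 2 shows that with probability at least $7/8$,
$$\sup_{v\in\mathcal V}\sum_a|\langle v,V_a\rangle|<\gamma k/4.\tag{5}$$

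Thus the samples that have $g(y)\ge3k/4$, have at most $k/16$ unfaithful blocks, and satisfy (5) form a set of probability at least $1/4$. For each such sample choose an admissible $w$ attaining $g(y)$, and classify the sample by the Sudakov cell of $w$. There are at most $e^{\rho^2kb/1024}$ cells. By (2), some class $G$ has
$$\Pr(G)\ge\tfrac14e^{-\rho^2kb/1024}>e^{-\rho^2kb/512}.\tag{6}$$

Fix $\omega\in G$. Say that a sample $\omega'$ *clashes* with $\omega$ in block $a$ if, for some $j$,
$$\operatorname{cor}(x_{a,j},y'_a)>\rho/4\qquad\text{or}\qquad\operatorname{cor}(x'_{a,j},y_a)>\rho/4.$$
For a random $\omega'$, the blocks clash independently, each with probability at most $2\ell e^{-\rho^2b/32}$. By (2), the probability of at least $k/8$ clashes is at most
$$2^k\big(2\ell e^{-\rho^2b/32}\big)^{k/8}\le e^{-\rho^2kb/512}.$$
Comparing with (6), some $\omega'\in G$ clashes with $\omega$ in fewer than $k/8$ blocks.

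Let $w$ and $w'$ be the vectors chosen for $\omega$ and $\omega'$. They are admissible and lie in one cell, so $v=w-w'\in\mathcal V$. In at least $k/2$ blocks, $w$ recognizes $y_a$ and $w'$ recognizes $y'_a$. After removing blocks that clash or are unfaithful in either sample, at least $k/4$ remain.

In a remaining block, apply (4) to $w$ with the pair $(x_{a,j},x'_{a,j})$, and to $w'$ with the reversed pair. When the two inequalities are added, the $\beta$ terms cancel. Averaging over $j$ gives
$$\langle v,V_a(\omega)-V_a(\omega')\rangle\ge2\gamma.$$
The sum over the remaining blocks is at least $\gamma k/2$. This is impossible, since both samples satisfy (5). □

**Reduction to finitely many codings.** A representation is chosen after the queries are known, so we need a union bound over tables. Let $M=\lceil2000\cdot2^b/\gamma^2\rceil$.

**Lemma 4.** *There is a family $\mathcal F$ of at most $2^{6Mk2^b}$ tables with the following property. For any $y^1,\dots,y^n$, if $X(y^1,\dots,y^n)$ has a weak $(1+\epsilon,1+\kappa\epsilon,S_0)$-representation, then some table in $\mathcal F$ satisfies $\sum_ig(y^i)\ge15kn/16$.*

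*Proof.* Let $\mathcal F$ consist of the tables whose vectors lie in $M^{-1/2}\mathbb Z^M$ and whose numbers $\beta_{a,x}$ are multiples of $\gamma/4$ in $[0,1/2]$. Each $\sqrt M\,u_{a,x}$ is an integer vector of $\ell_1$ norm at most $3M$, so it has at most $2^M\binom{4M}{M}\le2^{5M}$ possible values. Each $\beta_{a,x}$ has at most $2^M$ values. This bounds $|\mathcal F|$.

Translate the representation so that the origin has code $0$. Let $u_{a,x}$ and $w_i$ be the codes of the data points and the queries. Every point is near the origin, so
$$|u_{a,x}|_2\le1,\qquad|w_i|_2\le1,\qquad|w_i|_1\le\sqrt{S_0}.$$
Put $\beta_{a,x}=|u_{a,x}|_2^2/2$. For $w=w_i$ and $z=y^i_a$, the left side of (4) equals
$$\tfrac12\big(|w_i-u_{a,x'}|_2^2-|w_i-u_{a,x}|_2^2\big)\ge\kappa\epsilon\ge2\gamma.\tag{7}$$

Let $H$ be an $M\times m$ matrix with independent columns, each having a single uniform sign in a uniformly random row. Then $|Hw|_1\le|w|_1$ always. For $u,w$ in the unit ball, $\langle Hw,Hu\rangle$ has mean $\langle w,u\rangle$ and variance
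$$\frac1M\sum_{s\ne s'}\big(w_s^2u_{s'}^2+w_su_sw_{s'}u_{s'}\big)\le\frac2M.$$
In particular, $\Pr(|Hu|_2>2)\le1/M$.

Obtain $\tilde u_{a,x}$ by rounding each coordinate of $Hu_{a,x}$, independently and without bias, to an adjacent multiple of $M^{-1/2}$. The rounding moves the vector by at most $1$, and
$$\mathbb E\big(\langle Hw_i,\tilde u_{a,x}\rangle-\langle w_i,u_{a,x}\rangle\big)^2\le\frac2M+\frac1{4M}\le\frac3M.$$
Round each $\beta_{a,x}$ down to a multiple of $\gamma/4$.

Call a pair $(i,a)$ *spoiled* if $|Hw_i|_2>2$, or if the inner product error above exceeds $\gamma/4$ in absolute value for some $x\in\Gamma$. Its probability of being spoiled is at most
$$\frac1M+\frac{48\cdot2^b}{M\gamma^2}<\frac1{40}.$$
So with probability at least $0.6$, at most $kn/16$ pairs are spoiled. With probability at least $1-k2^b/M>0.99$, all $|\tilde u_{a,x}|_2\le3$. Fix an outcome with both properties.

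The rounded table belongs to $\mathcal F$. For each unspoiled pair $(i,a)$, the vector $Hw_i$ is admissible and at most $\gamma$ is lost in (7). Hence $Hw_i$ recognizes $y^i_a$ in block $a$. □

**Theorem 5.** *(Small Gaps) For every $\kappa\in(0,1)$ there are $\epsilon_0,\alpha,C>0$ such that the following holds. If $0<\epsilon\le\epsilon_0$ and $\epsilon^2N\ge C$, there is a Euclidean set of at most $N$ points on which every weak $(1+\epsilon,1+\kappa\epsilon,S)$-representation, of any length, has*
$$S\ge\alpha\,\epsilon^{-2}\ln(\epsilon^2N).$$

*Proof.* Let $\epsilon_0=\rho/12$ and $n=600M2^b$. Draw $y^1,\dots,y^n$ independently and uniformly.

For a fixed table, $\sum_ig(y^i)$ is a function of $kn$ independent blocks, and changing one block changes it by at most $1$. By Lemma 3 and McDiarmid's bounded differences inequality,
$$\Pr\Big(\sum_ig(y^i)\ge\frac{15kn}{16}\Big)\le\exp\Big(-\frac{2(kn/16)^2}{kn}\Big)=e^{-kn/128}<2^{-6Mk2^b}.$$
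Some list of queries therefore avoids this event for every table in $\mathcal F$. By Lemma 4, the resulting set has no weak representation with $S\le S_0$.

The set has at most $1+k2^b+n\le C_24^b/(\kappa\epsilon)^2$ points, for an absolute constant $C_2$. Take $b=\lfloor\log_4(\kappa^2\epsilon^2N/C_2)\rfloor$. If $C$ is large enough in terms of $\kappa$, then (2) holds and $b\ge\frac12\ln(\epsilon^2N)$. Since $k\ge\rho^2/(288\epsilon^2)$, the bound follows from (3). □

### Extension to Large Gaps

For large gaps we use a net on a sphere. Write $\mathbb S^d$ for a sphere centered at the origin of $\mathbb R^{d+1}$.

**Lemma 6.** *Let $G:\mathbb S^d\to\mathbb R^m$ be odd and continuous. If its image lies in a finite union of linear subspaces of dimension at most $d$, then $G$ has a zero.*

*Proof.* A Gaussian $d\times m$ matrix $L$ is almost surely injective on each of the subspaces. By the Borsuk–Ulam theorem (Matoušek 2003), the odd continuous map $LG:\mathbb S^d\to\mathbb R^d$ has a zero, and $G$ vanishes at the same point. □

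The codes themselves may be dense, since only near pairs have sparse differences. Interpolating them by averages need not give a low dimensional image, so we use trimmed means.

**Theorem 7.** *(Large Gaps) For every $c\ge1$ and $N$, there is a Euclidean set of at most $N$ points on which every $(c,c',S)$-representation with $c'>1$ has*
$$S\ge\frac{\min(c'-1,2)}{16}\Big(\frac{\ln N}{\ln(9c)}-3\Big).$$

*Proof.* We may assume that the right side is positive. Let $d=\lfloor\ln N/\ln(9c)\rfloor-1$, and give $\mathbb S^d$ radius $(c+1)/2$. Let $X$ be a maximal $1/4$-separated subset of it. Comparing volumes gives $|X|\le(4c+5)^{d+1}\le N$.

For $u\in\mathbb S^d$, choose $x\in X$ with probability proportional to $\max(0,\frac12-|u-x|_2)$. These probabilities are well defined and continuous in $u$. Let $Z(u)=F(x)$ and $\mu(u)=\mathbb E Z(u)$.

Any two points that can be chosen at $u$ are within distance $1$. So for an independent copy $Z'(u)$,
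$$\sum_i\operatorname{Var}Z_i(u)=\tfrac12\mathbb E|Z(u)-Z'(u)|_2^2\le\tfrac12,\qquad\sum_i\Pr\big(Z_i(u)\ne Z'_i(u)\big)\le S.\tag{8}$$
Points that can be chosen at $u$ and at $-u$ are at distance at least $c$. Choosing them independently gives
$$c'^2\le\mathbb E|Z(u)-Z(-u)|_2^2\le1+|\mu(u)-\mu(-u)|_2^2.\tag{9}$$

Let $\delta=\min(c'-1,2)/8\le1/4$. Let $Q_{i,u}$ be the quantile function of $Z_i(u)$, and define
$$T_i(u)=\frac1{1-2\delta}\int_\delta^{1-\delta}Q_{i,u}(s)\,ds.$$
This is continuous in $u$, because $Z_i(u)$ takes values in a fixed finite set with continuously varying probabilities.

We first show that $T$ separates antipodal points. The function $Q_{i,u}-\mu_i(u)$ has integral zero over $[0,1]$. Applying Cauchy–Schwarz on the two omitted intervals gives
$$|T_i(u)-\mu_i(u)|^2\le\frac{2\delta}{(1-2\delta)^2}\operatorname{Var}Z_i(u)\le8\delta\operatorname{Var}Z_i(u).$$
By (8), $|T(u)-\mu(u)|_2\le2\sqrt\delta$. If $T(u)=T(-u)$, then (9) would give $c'^2\le1+16\delta\le2c'-1$, which is false. So the odd map $T(u)-T(-u)$ has no zero.

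We next bound the dimension of its image. If $Z_i(u)$ takes one value with probability at least $1-\delta$, then $T_i(u)$ equals that value. Otherwise $\Pr(Z_i(u)\ne Z'_i(u))>\delta$, and by (8) this happens for at most $S/\delta$ coordinates. Hence $T$ takes values in a finite union of affine subspaces of dimension at most $S/\delta$. It follows that $T(u)-T(-u)$ takes values in a finite union of linear subspaces of dimension at most $2S/\delta+1$.

Lemma 6 now gives $2S/\delta+1>d$, which implies the theorem. □

Theorem 7 does not hold for weak representations. For $c\ge4$, a projection of distortion $2$ multiplied by $4/c$ is a weak $(c,2,O(c^{-2}\log N))$-representation.

## Comparison with Random Projection

### Nearly Duplicate Search

**Corollary 8.** *Fix $\kappa\in(0,1)$. Let $N\ge2$, $\epsilon\ge N^{-0.49}$, $c=1+\epsilon$ and $c'=1+\kappa\min(\epsilon,1)$. The least $S\ge1$ for which every $N$-point Euclidean set has a $(c,c',S)$-representation is $\Theta_\kappa(\Lambda(N,\epsilon))$.*

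*Proof.* An embedding into $\mathbb R^d$ with distortion $c/c'$ is a $(c,c',d)$-representation. Since $c/c'\ge1+(1-\kappa)\epsilon/2$, Theorem 1 gives the upper bound.

For the lower bound we may assume that $N$ is large, since otherwise $\Lambda$ is bounded. If $\epsilon\le\epsilon_0$, apply Theorem 5 and use $\epsilon^2N\ge N^{0.02}$. If $\epsilon>\epsilon_0$, apply Theorem 7. In that case $c'-1$ is bounded below and $\ln(9c)=O_\kappa(\ln(1+\epsilon^2))$. □

This limits every possible replacement for the first stage of RPF. Let $N^{-0.49}\le\epsilon\le1$, and suppose that the first stage turns near pairs into nearly duplicates while keeping a fixed fraction of the gap $\epsilon$. On some inputs it must then use $t=\Omega(\epsilon^{-2}\log N)$ nonzero weights, however the landmarks and the kernel are chosen. The second stage then prescribes $\Omega(\epsilon^{-2}\log N\log m)$ projections, whereas $O(\epsilon^{-2}\log N)$ projections of the original points already preserve all their distances up to a factor $1+\epsilon$.

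### Embeddings

**Corollary 9.** *Let $N\ge2$ and $\epsilon\ge N^{-0.49}$. Minimize each quantity below over embeddings $F$ of distortion $1+\epsilon$, and take the worst $N$-point Euclidean set. All three are $\Theta(\Lambda(N,\epsilon))$, with absolute constants:*

1. *the dimension $m$;*
2. *the sparsity $\max_x|F(x)|_0$;*
3. *the ratio $\max_{x\ne y}|F(x)-F(y)|_1^2/|F(x)-F(y)|_2^2$.*

*Proof.* The ratio is at least $1$ and at most twice the sparsity, and the sparsity is at most the dimension. By Theorem 1, it remains to bound the ratio from below for large $N$. Call it $S$, and let $\epsilon_0$ be the constant of Theorem 5 for $\kappa=1/3$.

If $3\epsilon\le\epsilon_0$, then $F$ is a weak $(1+3\epsilon,1+\epsilon,S)$-representation, and Theorem 5 applies with $3\epsilon$ in place of $\epsilon$.

Otherwise, use the set and the notation of Theorem 7 with $c=4(1+\epsilon)$. Let $G(u)=\mu(u)-\mu(-u)$. The possible values of $Z(u)-Z(-u)$ have norm at least $4$ and lie within distance $2$ of each other. If $B$ is their largest norm, then
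$$|G(u)|_2\ge B-2\ge B/2,\qquad|G(u)|_1\le\sqrt S\,B\le2\sqrt S\,|G(u)|_2.$$

Put $\theta(u)=|G(u)|_2^2/(2|G(u)|_1)$, and replace each coordinate $G_i(u)$ by $\operatorname{sign}(G_i(u))\max(0,|G_i(u)|-\theta(u))$. The new map is odd and continuous. It has no zero, since $\theta(u)<|G(u)|_\infty$. It has at most $|G(u)|_1/\theta(u)\le8S$ nonzero coordinates. By Lemma 6,
$$8S>d>\frac{\ln N}{\ln(36(1+\epsilon))}-2.$$
Together with $S\ge1$, this gives $S=\Omega(\Lambda(N,\epsilon))$. □

## Conclusions

We have determined, up to constant factors and for $\epsilon\ge N^{-0.49}$, how sparse a distance preserving code of $N$ Euclidean points can be in the worst case. Allowing arbitrarily many coordinates does not bring the number of nonzeros below the order of the Johnson–Lindenstrauss dimension. The same holds when only near pairs need sparse differences and only a fixed fraction of the gap between near and far pairs must survive.

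The bounds concern distances between the codes themselves, and we have not optimized their constants. They are not lower bounds on query time, and they do not conflict with the gains that sparse coding achieves on structured data. A natural next question is which properties of a data set allow its sparsity to be much smaller than its embedding dimension.

## References

Alon, N. 2003. Problems and results in extremal combinatorics I. *Discrete Mathematics* 273:31–53.

Alon, N., and Klartag, B. 2017. Optimal compression of approximate inner products and dimension reduction. In *FOCS*.

Bădoiu, M.; Dhamdhere, K.; Gupta, A.; Rabinovich, Y.; Räcke, H.; Ravi, R.; and Sidiropoulos, A. 2005. Approximation algorithms for low-distortion embeddings into low-dimensional spaces. In *SODA*.

Bangachev, K.; Bresler, G.; Kogan, J.; and Polyanskiy, Y. 2026. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

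Charikar, M.; Chen, K.; and Farach-Colton, M. 2002. Finding frequent items in data streams. In *ICALP*.

Hatami, H.; Hosseini, K.; and Meng, X. 2023. A Borsuk–Ulam lower bound for sign-rank and its applications. In *STOC*.

Jayram, T. S., and Woodruff, D. P. 2011. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with sub-constant error. In *SODA*.

Johnson, W., and Lindenstrauss, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26:189–206.

Kane, D. M., and Nelson, J. 2014. Sparser Johnson–Lindenstrauss transforms. *J. ACM* 61(1).

Larsen, K. G., and Nelson, J. 2017. Optimality of the Johnson–Lindenstrauss lemma. In *FOCS*.

Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Lin, Y.; Jin, R.; Cai, D.; and He, X. 2012. Random projection with filtering for nearly duplicate search. In *AAAI*.

Liu, W.; He, J.; and Chang, S.-F. 2010. Large graph construction for scalable semi-supervised learning. In *ICML*.

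Matoušek, J. 2003. *Using the Borsuk–Ulam Theorem*. Springer.

Mendelson, S. 2002. Geometric parameters of kernel machines. In *COLT*.

Mulayoff, R., and Michaeli, T. 2018. On the minimal overcompleteness allowing universal sparse representation. arXiv:1804.04897.

Nelson, J., and Nguyen, H. L. 2013. Sparsity lower bounds for dimensionality reducing maps. In *STOC*.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Silwal, S.; Woodruff, D. P.; and Zhang, Q. 2025. Beyond worst-case dimensionality reduction for sparse vectors. In *ICLR*.
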